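\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A Scalar-plus-Compact Phenomenon for Levitin-Polyak Well-posedness of Split Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In finite dimensions, under the usual monotonicity, convexity and continuity assumptions, a uniquely solvable split equilibrium problem is Levitin-Polyak well-posed, whatever linear operator couples its two parts. We construct two strictly convex functions on $\ell_2$ with Lipschitz gradients whose split minimization problem on the unit ball is uniquely solvable for every bounded coupling operator $A$, but is well-posed if and only if $A$ is a positive multiple of the identity plus a compact operator. More generally, consider pairs of equilibrium problems which satisfy the usual assumptions, are posed on bounded closed convex neighborhoods of the origin in $\ell_2$, and have the origin as their only solution. We prove that a norm separable set of operators is the set of well-posed couplings of such a pair if and only if it is the preimage of a $G_\delta$ cone in the Calkin algebra which omits zero. For minimization pairs with Lipschitz gradients, separability of this set forces the $\epsilon$-solution sets to shrink more slowly than $\sqrt\epsilon$, and this lower bound is sharp.
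\end{abstract}

\section{Introduction}\label{Sec:1}

A minimization problem is well-posed in the sense of Tykhonov \cite{T} when all its minimizing sequences converge to a single minimizer. Levitin and Polyak \cite{LP} asked the same of sequences which are only asymptotically feasible, and this property is now called LP well-posedness. Furi and Vignoli \cite{FV} expressed well-posedness through the size of the sets of approximate solutions, and Zolezzi \cite{Z} allowed the data to be perturbed along the sequence.

These notions carry over to equilibrium problems \cite{BO}. Given a closed convex subset $C$ of a real Hilbert space $H$ and a bifunction $f:H\times H\to\R$, the problem EP$(f,C)$ asks for $x^*\in C$ with $f(x^*,x)\ge0$ for all $x\in C$. Two such problems and a bounded linear \emph{coupling operator} $A$ define a split equilibrium problem \cite{CGR,He}:
\begin{equation}\label{SEP}
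\text{find }(x^*,y^*)\text{ such that }
\begin{cases}
x^*\in C,\quad y^*\in Q,\quad y^*=Ax^*,\\
f(x^*,x)\ge0\quad\forall x\in C,\\
g(y^*,y)\ge0\quad\forall y\in Q.
\end{cases}
\end{equation}

Following the work of Hu and Fang \cite{HF} on split variational inequalities, Dey, Gibali and Reich \cite[Theorem 8]{DGR} proved that in finite dimensions, under monotonicity, convexity and continuity assumptions, unique solvability of \eqref{SEP} implies LP well-posedness by perturbations. Dey, Vetrivel and Xu \cite[Theorem 4.1]{DVX} obtained the Tykhonov version. Both papers ask whether their theorem holds in infinite dimensions. The literal answer is negative for a classical reason: the function $\sum_i2^{-i}x_i^2$ on $\ell_2$ has a unique minimizer and a divergent minimizing sequence.

That example says nothing about the coupling operator, on which the finite-dimensional theorems impose no condition. We therefore fix the two equilibrium problems, let $A$ vary, and ask what the set
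\[
\W=\{A:\ \text{problem \eqref{SEP} is LP well-posed}\}
\]
can be. We work in $H=\ell_2$. We assume that $C$ and $Q$ are bounded neighborhoods of the origin, that $f$ and $g$ satisfy the assumptions mentioned above, and that the origin is the only solution of each of the two equilibrium problems. Then \eqref{SEP} has the unique solution $(0,0)$ for every $A$, so in finite dimensions $\W$ would contain every operator. For the minimization of two quadratic forms on $\ell_2$, the set $\W$ is at least open. One might expect, then, that well-posedness for $A=I$ persists for nearby operators, or for typical nearby ones. Our results show how little of this is true.

\begin{itemize}
\item The set $\W$ is always the preimage of a $G_\delta$ cone in the Calkin algebra, and it contains every operator if it contains $0$ (Theorem \ref{Thm:nec}).
\item For norm separable sets there is no other restriction, even for strictly convex minimization problems with Lipschitz gradients (Theorem \ref{Thm:main}). In particular, one pair of such problems has
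\[
\W=\{\lambda I+K:\ \lambda>0,\ K\text{ compact}\},
\]
which is the smallest possible set containing $I$. Another pair is well-posed along a line of couplings $I+tP$ exactly when $t$ is irrational.
\item For minimization problems with Lipschitz gradients and separable $\W$, the diameter of the $\epsilon$-solution set, divided by $\sqrt\epsilon$, tends to infinity. At a prescribed coupling in $\W$ it can do so arbitrarily slowly (Theorem \ref{Thm:rate}).
\end{itemize}

We know of no earlier description of the possible sets $\W$. Stability with respect to the coupling matrix is studied in \cite{HXY} for finite-dimensional split feasibility problems, and $G_\delta$ sets of well-posed problems are familiar from the theory of generic well-posedness \cite{BL,IL}.

The difficulty is that two fixed convex functions must carry a divergent approximating sequence for each of a nonseparable family of operators, while convex combinations of all these sequences must produce none for the operators we wish to keep. We start from the almost orthogonal sets with which Odell and Schlumprecht \cite{OS} solved the distortion problem. We combine them with the coding method of Maurey and Rosenthal \cite{MR}, which Gowers and Maurey \cite{GM} applied to sets of this kind. The new step is a selection theorem which treats all operators and all levels of accuracy at once (Theorem \ref{Thm:sel}). The term ``scalar-plus-compact'' is borrowed from Banach space theory \cite{AH}.

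Section \ref{Sec:2} fixes the notation and states the two results we quote. Section \ref{Sec:3} contains the necessary conditions on $\W$. The selection theorem is proved in Section \ref{Sec:4}, and the characterization, with examples, in Section \ref{Sec:5}. Section \ref{Sec:6} gives the sharp lower bound and shows that the use of distortion cannot be avoided. Section \ref{Sec:7} concludes.

\section{Preliminaries}\label{Sec:2}

Throughout, $H$ is the real space $\ell_2$, with unit vector basis $\{e_i\}$ and closed unit ball $\mathbb B$. The space $H\times H$ carries the maximum norm. The \emph{Calkin algebra} $\mathfrak C$ is the quotient of the algebra $\mathcal L(H)$ of bounded operators by the compact operators. We write $\pi$ for the quotient map and $\|A\|_e=\|\pi(A)\|$. Topological terms for sets of operators refer to the norm. Since the compact operators form a separable space, a set $\Gamma\subset\mathfrak C$ is separable if and only if $\pi^{-1}(\Gamma)$ is. We call $\Gamma$ a \emph{cone} if $\lambda\Gamma=\Gamma$ for all $\lambda>0$. A cone need not be convex or contain $0$.

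\begin{definition}
A bifunction $f:H\times H\to\R$ is \emph{standard} if, for all $x,z\in H$, the function $f(x,\cdot)$ is convex and continuous and
\[
f(x,x)=0,\quad f(x,z)+f(z,x)\le0,\quad \limsup_{t\to0^+}f(x+t(z-x),z)\le f(x,z).
\]
\end{definition}

Standard bifunctions, viewed as independent of the parameter, satisfy conditions (i)--(v) of \cite[Theorem 8]{DGR}.

\begin{lemma}[\cite{BO}; see also {\cite[Lemma 3]{DGR}}]\label{Lem:BO}
Let $f$ be standard and let $C\subset H$ be nonempty, bounded, closed and convex. Then EP$(f,C)$ has a solution. A point $x\in C$ is a solution if and only if $f(z,x)\le0$ for all $z\in C$.
\end{lemma}

For $x\in H$, let $|x|$ be the vector of absolute values of its coordinates.

\begin{theorem}[Odell and Schlumprecht {\cite[Theorem 1.2 and its proof]{OS}}]\label{Thm:OS}
There are subsets $X_1,X_2,\dots$ of the unit sphere of $H$ and positive numbers $\gamma_j\downarrow0$ such that each $X_j$ is at distance zero from every infinite-dimensional closed subspace, and
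\[
\langle|x|,|x'|\rangle\le\gamma_{\min\{j,k\}}\qquad\forall x\in X_j,\ x'\in X_k,\ j\ne k.
\]
\end{theorem}

Let $\mathbb S_+$ be the set of finitely supported unit vectors with nonnegative coordinates. For $x,z\in\mathbb S_+$ we write $x<z$ if the support of $x$ lies entirely before that of $z$. For an integer $j$, the relations $j<x$ and $x<j$ are understood in the same way. A \emph{block sequence} is a sequence $Z=\{z_k\}\subset\mathbb S_+$ with $z_1<z_2<\cdots$. We put $[Z]=\{\sum_ka_kz_k:a\in\mathbb S_+\}$.

\begin{lemma}\label{Lem:D}
There are sets $D_1,D_2,\ldots\subset\mathbb S_+$, each meeting $[Z]$ for every block sequence $Z$, such that
\begin{equation}\label{eq:D}
\langle z,z'\rangle\le2^{-\min\{j,k\}}\qquad\forall z\in D_j,\ z'\in D_k,\ j\ne k.
\end{equation}
Moreover, for every $x\in\mathbb S_+$, the sequence $q(x)$ with terms $q_j(x)=\sup_{z\in D_j}\langle x,z\rangle$ belongs to
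\[
\Theta=\big\{\theta\in[0,1]^{\N}:\ \#\{j:\theta_j>\gamma\}\le3/\gamma^2\ \ \forall\gamma>0\big\}.
\]
\end{lemma}

\begin{proof}
Let $D_j$ consist of those $z\in\mathbb S_+$ which lie within $\gamma_j$ of $|x|$ for some $x\in X_j$. The linear span of a block sequence $Z$ contains a unit vector $v$ within $\gamma_j$ of a point of $X_j$, and then $|v|\in[Z]\cap D_j$. Inner products between $D_j$ and $D_k$, $j\neq k$, are at most $3\gamma_{\min\{j,k\}}$. Passing to a subsequence of the sets gives \eqref{eq:D}.

Suppose that $z_1,\dots,z_r$ are taken from $r$ different sets $D_j$ and that $\langle x,z_i\rangle>\gamma$ for all $i$. Then $(r\gamma)^2\le\|\sum_iz_i\|^2\le r+2r\sum_j2^{-j}=3r$, so $r\le3/\gamma^2$.
\end{proof}

The set $\Theta$ is compact and metrizable in the product topology, and each of its elements is a null sequence.

\section{Approximating sequences and well-posed couplings}\label{Sec:3}

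In this section we define $\W$ and find the properties which it always has.

\begin{definition}
The data $(f,g,C,Q)$ are \emph{admissible} if $f$ and $g$ are standard, $C$ and $Q$ are bounded closed convex neighborhoods of $0$ in $H$, and $0$ is the unique solution of both EP$(f,C)$ and EP$(g,Q)$.
\end{definition}

For admissible data, $A\in\mathcal L(H)$ and $\epsilon>0$, let $S_A(\epsilon)$ be the set of pairs $(x,y)$ satisfying
\[
\begin{cases}
d(x,C)\le\epsilon,\quad d(y,Q)\le\epsilon,\quad\|y-Ax\|\le\epsilon,\\
f(x,z)\ge-\epsilon\quad\forall z\in C,\\
g(y,w)\ge-\epsilon\quad\forall w\in Q.
\end{cases}
\]

\begin{definition}
A \emph{generalized approximating sequence} for $A$ is a sequence $(x_n,y_n)\in S_A(\epsilon_n)$ with $\epsilon_n\to0$. Problem \eqref{SEP} is \emph{LP well-posed} if every such sequence converges to its unique solution $(0,0)$, or equivalently, if $\diam S_A(\epsilon)\to0$ as $\epsilon\to0$. The set of all $A$ with this property is denoted by $\W$.
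\end{definition}

\begin{remark}
Suppose that $f$ and $g$ are embedded in parametric families, as in \cite{DGR}, which converge to them uniformly on bounded sets. Since $C$ and $Q$ are bounded, the perturbations create no new generalized approximating sequences. Hence $\W$ is also the set of couplings for which \eqref{SEP} is LP well-posed by these perturbations. If $A\notin\W$, then LP well-posedness by perturbations fails for every parametric family, because the parameter may be kept constant.
\end{remark}

Define $\Phi,\Psi:H\to[0,\infty]$ by
\[
\Phi(x)=\max\Big\{d(x,C),\sup_{z\in C}f(z,x)\Big\},\qquad
\Psi(y)=\max\Big\{d(y,Q),\sup_{w\in Q}g(w,y)\Big\}.
\]
These functions are convex and weakly lower semicontinuous, have bounded sublevel sets, and vanish exactly at $0$ by Lemma \ref{Lem:BO}. In particular, $\Phi(x_n)\to0$ implies that $\{x_n\}$ is weakly null.

\begin{lemma}\label{Lem:bad}
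For admissible data, $A\notin\W$ if and only if there is a sequence $\{(x_n,y_n)\}$ with
\begin{equation}\label{eq:bad}
\inf_n\|x_n\|>0,\qquad\Phi(x_n)+\Psi(y_n)+\|y_n-Ax_n\|\to0.
\end{equation}
\end{lemma}

\begin{proof}
If a generalized approximating sequence does not tend to $(0,0)$, then $x_n\not\to0$. By monotonicity, a subsequence satisfies \eqref{eq:bad}.

Conversely, assume \eqref{eq:bad}. After multiplying the sequence by a small positive constant, we may assume that $x_n\in C$ and $y_n\in Q$. Lemma \ref{Lem:BO}, applied to the standard bifunction $f(x,z)+\langle x-x_n,z-x\rangle$, gives $x_n'\in C$ with
\[
f(x_n',z)+\langle x_n'-x_n,z-x_n'\rangle\ge0\qquad\forall z\in C.
\]
Taking $z=x_n$, we get $\|x_n'-x_n\|^2\le f(x_n',x_n)\le\Phi(x_n)\to0$. Also, $f(x_n',z)\ge-\|x_n'-x_n\|\diam C$ for all $z\in C$. Define $y_n'\in Q$ in the same way. Then $\{(x_n',y_n')\}$ is a generalized approximating sequence which does not tend to $(0,0)$.
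\end{proof}

The last sequence lies in $C\times Q$. Thus the notion of well-posedness used in \cite{DVX} leads to the same set $\W$.

\begin{theorem}\label{Thm:nec}
For admissible data, $\W=\pi^{-1}(\Gamma)$ for a $G_\delta$ cone $\Gamma\subset\mathfrak C$. If $0\in\Gamma$, then $\Gamma=\mathfrak C$.
\end{theorem}

\begin{proof}
Let $\{(x_n,y_n)\}$ satisfy \eqref{eq:bad} for $A$. Since $\{x_n\}$ is weakly null, the same sequence satisfies \eqref{eq:bad} for every compact perturbation of $A$. If $\lambda>0$ and $t=\min\{1,1/\lambda\}$, then $\{(tx_n,t\lambda y_n)\}$ satisfies it for $\lambda A$. The sequence $\{(x_n,0)\}$ satisfies it for the zero operator. It only remains to prove that $\Gamma=\pi(\W)$ is a $G_\delta$ set.

Let $F_m$ be the set of classes $\pi(A)$ for which \eqref{eq:bad} can be satisfied with $\inf_n\|x_n\|\ge1/m$. Then $\mathfrak C\setminus\Gamma=\bigcup_mF_m$. Suppose that $\pi(A_i)\in F_m$ and $\pi(A_i)\to\pi(A)$. Choose the representatives so that $\|A_i-A\|\to0$, and choose $(x_i,y_i)$ with $\|x_i\|\ge1/m$ and $\Phi(x_i)+\Psi(y_i)+\|y_i-A_ix_i\|\le1/i$. This bounded sequence shows that $\pi(A)\in F_m$. Hence $F_m$ is closed.
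\end{proof}

All our examples will be of the following special form.

\begin{definition}
A \emph{smooth pair} consists of convex functions $\varphi,\psi:H\to\R$ with Lipschitz gradients which vanish at $0$ and are positive elsewhere. We identify it with the admissible data
\[
f(x,z)=\varphi(z)-\varphi(x),\qquad g(y,w)=\psi(w)-\psi(y),\qquad C=Q=\mathbb B.
\]
\end{definition}

For a smooth pair, the last two conditions defining $S_A(\epsilon)$ read $\varphi(x)\le\epsilon$ and $\psi(y)\le\epsilon$. Since $\psi$ is Lipschitz on bounded sets, $A\notin\W$ if and only if there is a bounded sequence $\{x_n\}$ with
\begin{equation}\label{eq:bad2}
\inf_n\|x_n\|>0,\qquad\varphi(x_n)\to0,\qquad\psi(Ax_n)\to0.
\end{equation}
Such a sequence is weakly null. By convexity, its terms may be rescaled to have any sufficiently small common norm. For quadratic forms, \eqref{eq:bad2} shows that $A\in\W$ exactly when $\varphi+\psi\circ A$ has a positive infimum on the unit sphere, which is an open condition on $A$.

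\section{Almost orthogonal selections}\label{Sec:4}

In this section we select the vectors from which the divergent approximating sequences will be built.

A \emph{frame} is a pair $(Z,J)$, where $Z$ is a block sequence and $J\subset\N$ is infinite. An \emph{$N$-chain} in this frame is a list
\[
j_1<x_1<j_2<x_2<\dots<j_N<x_N,\qquad j_i\in J,\quad x_i\in[Z]\cap D_{j_i}.
\]
We call $j_i$ the \emph{type} of $x_i$, and $\xi=N^{-1/2}(x_1+\dots+x_N)\in[Z]$ the \emph{mean} of the chain. By Lemma \ref{Lem:D}, every frame contains $N$-chains with $j_1$ arbitrarily large.

Inequality \eqref{eq:D} gives no useful bound on $q_j(\xi)$ when $N$ is large compared with $j$. The next lemma supplies one, by a stabilization argument of the kind that is customary in Banach space theory.

\begin{lemma}\label{Lem:stab}
There are a frame $(Y,J_0)$, an infinite set $\mathcal N\subset\N$ and numbers $\eta_j$, $j\in J_0$, tending to zero, with the following property. For every frame $(Z,J)$ with $Z\subset[Y]$ and $J\subset J_0$, every $N\in\mathcal N$ and every $r\in\N$, there is an $N$-chain in $(Z,J)$ with $j_1\ge r$ whose mean satisfies
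\[
q_j(\xi)\le\eta_j\qquad\forall j\in J_0,\ j<r.
\]
\end{lemma}

\begin{proof}
For a frame $F$, consider the nonempty compact set
\[
\Theta_N(F)=\bigcap_{r\in\N}\overline{\{q(\xi):\ \xi\text{ is the mean of an $N$-chain in $F$ with }j_1\ge r\}}\subset\Theta.
\]
Write $(Z',J')\preceq(Z,J)$ if $J'\setminus J$ is finite and all but finitely many terms of $Z'$ lie in $[Z]$. This relation is transitive, and every decreasing sequence of frames has a lower bound, obtained by diagonalization. If $F'\preceq F$, then each chain in $F'$ with $j_1$ large enough is a chain in $F$, so $\Theta_N(F')\subset\Theta_N(F)$.

Enumerate the pairs $(N,U)$, where $U$ runs through a countable base of $\Theta$. Start with any frame. At the step $(N,U)$, pass to a frame $F$ below the current one with $\Theta_N(F)\cap U=\emptyset$ if there is one, and otherwise keep the current frame. Let $F_*=(Y,J_*)$ be a lower bound of the resulting sequence. Then
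\begin{equation}\label{eq:stab}
\Theta_N(F)=\Theta_N(F_*)\qquad\forall F\preceq F_*,\ N\in\N.
\end{equation}
Indeed, a point of $\Theta_N(F_*)\setminus\Theta_N(F)$ would have a basic neighborhood $U$ missing $\Theta_N(F)$. The step $(N,U)$ would then have ensured that $U$ misses $\Theta_N(F_*)$, which is impossible.

Pick $\theta^N\in\Theta_N(F_*)$ for each $N$, and let $\theta\in\Theta$ be a cluster point of $\{\theta^N\}$. We choose $M_1<M_2<\cdots$ in $\N$ and $i_1<i_2<\cdots$ in $J_*$ alternately, starting with $M_1=1$. Given $M_1,\dots,M_s$, take $i_s$ so large that the $i_s$-th terms of $\theta,\theta^{M_1},\dots,\theta^{M_s}$ are all less than $1/s$. Then take $M_{s+1}$ with $\theta^{M_{s+1}}_{i_t}<1/t$ for all $t\le s$. In this way $\theta^{M_t}_{i_s}<1/s$ for all $s$ and $t$.

Put $\mathcal N=\{M_s\}$, $J_0=\{i_s\}$ and $\eta_{i_s}=1/s$. For $(Z,J)$ and $N$ as in the statement, \eqref{eq:stab} gives $\theta^N\in\Theta_N(Z,J)$. The finitely many strict inequalities $\theta_j^N<\eta_j$ with $j\in J_0$, $j<r$, therefore also hold for $q(\xi)$, for some $N$-chain with $j_1\ge r$.
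\end{proof}

Now let $\Omega$ be a countable set and let $b:\Omega\to\mathbb S_+$ be a mapping. Let $\Sigma$ be the set of sequences $\omega=\{\omega_k\}\subset\Omega$ for which $\{b(\omega_k)\}$ is a block sequence. For $\omega,\omega'\in\Sigma$, let $\omega\wedge\omega'\in\{0,1,\dots,\infty\}$ be the length of their longest common initial segment. The next lemma selects vectors from these block sequences which, up to a small error, overlap only on common initial segments.

\begin{lemma}\label{Lem:code}
To each $(\omega,n)\in\Sigma\times\N$ one can assign $a(\omega,n)\in\mathbb S_+$, supported in $\{n,n+1,\dots\}$, so that for $a=a(\omega,n)$, $a'=a(\omega',n')$ and $\ell=\omega\wedge\omega'$,
\begin{equation}\label{eq:code}
\Big\langle\sum_{k>\ell}a_kb(\omega_k),\ \sum_{k>\ell}a_k'b(\omega_k')\Big\rangle\le\frac2{\min\{n,n'\}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=\{y_i\}$, $J_0$, $\mathcal N$ and $\eta_j$ be given by Lemma \ref{Lem:stab}. Composing $b$ with the linear isometry $e_i\mapsto y_i$ changes neither $\Sigma$ nor \eqref{eq:code}. So we may assume that $b(\Omega)\subset[Y]$. Choose an increasing sequence $N_n\in\mathcal N$ with $N_n\ge n^2$, and integers $r_n$ such that
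\[
2^{-r_n}\le N_n^{-2},\qquad\eta_j\le N_n^{-1}\quad\forall j\in J_0,\ j\ge r_n.
\]
Fix an injection $\sigma$ from the countable set $\N\times\bigcup_k\Omega^k$ into $J_0$.

Given $(\omega,n)$, write $\sigma_k=\sigma(n,\omega_1,\dots,\omega_k)$. Choose $n\le k_1<k_2<\cdots$ with $\sigma_{k_s}<b(\omega_{k_{s+1}})$ for all $s$. Apply Lemma \ref{Lem:stab} with
\[
Z=\{b(\omega_{k_s})\}_s,\qquad J=\{\sigma_{k_s}:s\in\N\},\qquad N=N_n,\qquad r=r_n.
\]
Define $a=a(\omega,n)$ by writing the mean of the resulting chain as $\xi=\sum_ka_kb(\omega_k)$. If $j_i=\sigma_{k_s}$, then the vectors preceding $x_i$ in the chain lie before $j_i$, and $j_i<b(\omega_{k_{s+1}})$. Consequently,
\begin{equation}\label{eq:past}
j_i=\sigma_k\quad\Longrightarrow\quad x_1,\dots,x_{i-1}\in\operatorname{span}\{b(\omega_1),\dots,b(\omega_k)\}.
\end{equation}
We now verify \eqref{eq:code}, using primes for the objects attached to $(\omega',n')$.

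Suppose first that $n'\neq n$, say $n'<n$. Since $\sigma$ is injective, the two chains have no type in common. Let $x'$ be a vector of the second chain, of type $j'\ge r_{n'}$. If $j'<r_n$, then $\langle\xi,x'\rangle\le\eta_{j'}\le N_{n'}^{-1}$. If $j'\ge r_n$, then \eqref{eq:D} gives $\langle\xi,x'\rangle\le N_n^{1/2}2^{-r_n}\le N_{n'}^{-1}$. Hence $\langle\xi,\xi'\rangle\le N_{n'}^{-1/2}\le1/n'$. All coordinates are nonnegative, so \eqref{eq:code} follows.

Suppose next that $n'=n$, and put $N=N_n$. Let $\hat x_i$ and $\hat x_i'$ be obtained from $x_i$ and $x_i'$ by deleting the blocks numbered $k\le\ell$. If $j_i\ne j'_{i'}$, then $\langle\hat x_i,\hat x'_{i'}\rangle\le N^{-2}$ by \eqref{eq:D}. If $j_i=j'_{i'}=\sigma_k$, then $k\le\ell$ by the injectivity of $\sigma$, and \eqref{eq:past} gives $\hat x_1=\dots=\hat x_{i-1}=0$. So among the pairs $(i,i')$ with equal types, only the one with the largest $i$ can contribute, and it contributes at most $1$. The left-hand side of \eqref{eq:code} is therefore at most $N^{-1}(1+N^2N^{-2})\le2/n$.
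\end{proof}

We apply this lemma to block sequences whose labels $\omega_k$ record the action of an operator. Let $\mathcal U$ be the closed unit ball of $\mathcal L(H)$.

\begin{theorem}\label{Thm:sel}
Let $\mathcal M$ be a separable linear subspace of $\mathcal L(H)$ containing $I$. To each $A\in\mathcal U$ one can assign a weakly null sequence of unit vectors $\{u_{A,n}\}_n$ and a positive semidefinite symmetric bilinear form $[\cdot,\cdot]_A$ on $\mathcal M+\R A$, with associated seminorm $|\cdot|_A\le\|\cdot\|$ and $|I|_A=1$, so that the following hold.
\begin{itemize}
\item[(i)] If $T\in\mathcal M$, $\tau\in\{0,1\}$, $A_i\in\mathcal U$ and $|\tau A_i-T|_{A_i}\to0$, then $\|\tau A_i-T\|_e\to0$.
\item[(ii)] There are numbers $t=t(A,n;A',n')\in[0,1]$ such that, for all $T,T'\in\mathcal M$ and $s,s'\in\R$,
\[
\big\langle(T+sA)u_{A,n},\,(T'+s'A')u_{A',n'}\big\rangle-t\,[T+sA,\,T'+s'A]_A\to0
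\]
as $\min\{n,n'\}\to\infty$, uniformly in $A,A'\in\mathcal U$.
\end{itemize}
\end{theorem}

Note that the bilinear form in (ii) has $A$, and not $A'$, in its second argument.

\begin{proof}
\emph{Step 1: the forms.} Fix a dense sequence $\{B_i\}$ in $\mathcal M$. Given $A\in\mathcal U$, put $G_{2i-1}=A-B_i$ and $G_{2i}=-B_i$, and let $\{E_p\}$ be dense in $\mathcal M+\R A$. We construct an orthonormal sequence $\{h_k\}$.

The restriction of an operator $G$ to a closed subspace of finite codimension has norm at least $\|G\|_e$. So, given $h_1,\dots,h_{k-1}$, we can successively choose unit vectors $z_1,\dots,z_k$ with $\|G_rz_r\|\ge\|G_r\|_e-1/k$, such that $z_r$ is orthogonal to $h_1,\dots,h_{k-1}$ and to $z_s$ and $E_p^*E_pz_s$ for all $s<r$ and $p\le k$. Let $h_k$ be the normalization of $\sum_{r\le k}2^{-r/2}z_r$, a vector of norm less than $1$. For each $p\le k$ the vectors $E_pz_r$ are pairwise orthogonal. Hence
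\[
\|E_ph_k\|\ge2^{-r/2}\big(\|G_r\|_e-1/k-\|E_p-G_r\|\big)\qquad(p,r\le k).
\]
Pass to a subsequence along which $[E,E']_A:=\lim_k\langle Eh_k,E'h_k\rangle$ exists for all $E,E'\in\mathcal M+\R A$. By density, $|E|_A\ge2^{-r/2}(\|G_r\|_e-\|E-G_r\|)$ for all such $E$ and all $r$. It follows that
\[
\|\tau A-T\|_e\le2^i|\tau A-T|_A+2\|T-B_i\|\qquad(T\in\mathcal M,\ \tau\in\{0,1\},\ i\in\N).
\]
Since $\{B_i\}$ does not depend on $A$, this proves (i).

\emph{Step 2: the vectors.} Let $\Omega$ be the set of nonzero rational matrices $w=(w(l,i))_{l\ge0,\,i\ge1}$ with finitely many nonzero entries. Write $\|w\|$ for the Euclidean norm of the entries and $w^l\in H$ for the $l$-th row. Define $b(w)\in\mathbb S_+$ by
\[
b(w)_i=\|w\|^{-1}\Big(\sum_lw(l,i)^2\Big)^{1/2}.
\]
Then $|w^l|\le\|w\|\,b(w)$ coordinatewise.

Fix a dense sequence $\{T_l\}_{l\ge1}$ in the unit ball of $\mathcal M$. Given $A$, put $T_0=A$, and let $R_k$ be the matrix with rows $2^{-l}T_lh_k$, $l\ge0$. Then $\|R_k\|^2\le4/3$. Since $\{h_k\}$ is weakly null, each column of $R_k$ tends to zero in norm, by dominated convergence. A gliding hump argument now gives a further subsequence of $\{h_k\}$, which we relabel, and a sequence $\omega\in\Sigma$ such that
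\begin{equation}\label{eq:hump}
\|R_k-\omega_k\|\le2^{-k},\qquad\big|\langle T_lh_k,T_mh_k\rangle-[T_l,T_m]_A\big|\le1/k\quad(l,m\le k).
\end{equation}
In particular, $\|\omega_k\|\le2$. With $a=a(\omega,n)$ from Lemma \ref{Lem:code}, set
\[
u_{A,n}=\sum_ka_kh_k.
\]
This is a unit vector in the span of $\{h_k:k\ge n\}$, so $\{u_{A,n}\}_n$ is weakly null.

\emph{Step 3: proof of} (ii). Use primes for the objects attached to $(A',n')$. Thus $T_0'=A'$ and $T_l'=T_l$ for $l\ge1$. Put $\ell=\omega\wedge\omega'$ and $t=\sum_{k\le\ell}a_ka_k'\in[0,1]$. By bilinearity and density, it is enough to show that, for fixed $l,m\ge0$,
\begin{equation}\label{eq:lm}
\langle T_lu_{A,n},T_m'u_{A',n'}\rangle=t\,[T_l,T_m]_A+o(1),
\end{equation}
where $o(1)\to0$ as $\min\{n,n'\}\to\infty$, uniformly in $A$ and $A'$.

Let $v_k=2^l(\omega_k)^l$ and $v_k'=2^m(\omega_k')^m$ be the rescaled rows. By \eqref{eq:hump}, $\|T_lu_{A,n}-\sum_ka_kv_k\|\le2^{l+1-n}$, and similarly for the primed vectors. So the left-hand side of \eqref{eq:lm} equals
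\[
\sum_{k,k'}a_ka'_{k'}\langle v_k,v'_{k'}\rangle+o(1).
\]
We divide the terms of this sum into three groups.

If $k\ne k'$ and $\min\{k,k'\}\le\ell$, then $v_k$ and $v'_{k'}$ have disjoint supports, and the term vanishes.

If $k=k'\le\ell$, then $\omega_k'=\omega_k$, so $\|v_k'-T_mh_k\|\le2^{m-k}$. Only indices $k\ge n$ occur, so by \eqref{eq:hump} these terms add up to $t\,[T_l,T_m]_A+o(1)$.

Finally, $|v_k|\le2^{l+1}b(\omega_k)$ and $|v_k'|\le2^{m+1}b(\omega_k')$. By \eqref{eq:code}, the terms with $k,k'>\ell$ add up to at most $2^{l+m+3}/\min\{n,n'\}$ in absolute value. This proves \eqref{eq:lm}.
\end{proof}

\section{Characterization of the separable sets of well-posed couplings}\label{Sec:5}

We can now prove the converse of Theorem \ref{Thm:nec} for separable sets.

\begin{theorem}\label{Thm:main}
For a separable set $\mathcal V\subset\mathcal L(H)$, the following are equivalent.
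\begin{itemize}
\item[(a)] $\mathcal V=\W$ for some admissible data.
\item[(b)] $\mathcal V=\W$ for some smooth pair of strictly convex functions.
\item[(c)] $\mathcal V=\pi^{-1}(\Gamma)$ for some $G_\delta$ cone $\Gamma\subset\mathfrak C$ with $0\notin\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Since $\mathcal L(H)$ is not separable, Theorem \ref{Thm:nec} shows that (a) implies (c). Assume (c), and apply Theorem \ref{Thm:sel} to the linear span $\mathcal M$ of $\mathcal V\cup\{I\}$.

\emph{Step 1: the functions.} Write $\mathfrak C\setminus\Gamma=\bigcup_mF_m$, where the sets $F_m$ are closed and increasing and $0\in F_1$. Put
\[
\mathcal A_m=\{0\}\cup\{A\in\mathcal U:\ \pi(A)\in F_m,\ \|A\|_e\ge1/m\}.
\]
Take any positive numbers $1\ge\delta_1\ge\delta_2\ge\cdots$ tending to zero and any positive integers $\nu_1<\nu_2<\cdots$. Define
\begin{align*}
K_n&=\overline{\operatorname{conv}}\big(\{0\}\cup\{\delta_mu_{A,k}:\ m\in\N,\ A\in\mathcal A_m,\ k\ge\nu_n\}\big),\\
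L_n&=\overline{\operatorname{conv}}\big(\{0\}\cup\{\delta_mAu_{A,k}:\ m\in\N,\ A\in\mathcal A_m,\ k\ge\nu_n\}\big),
\end{align*}
and
\[
\varphi(x)=\sum_{n\ge1}\frac{d(x,K_n)^2+\langle x,e_n\rangle^2}{2^n},\qquad
\psi(y)=\sum_{n\ge1}\frac{d(y,L_n)^2+\langle y,e_n\rangle^2}{2^n}.
\]
The squared distance to a closed convex set is convex and has a $2$-Lipschitz gradient. Hence $(\varphi,\psi)$ is a smooth pair of strictly convex functions, with $4$-Lipschitz gradients.

\emph{Step 2: $\W\subset\mathcal V$.} Let $A\in\mathcal A_m$ and $x_k=\delta_mu_{A,k}$. The sequences $\{x_k\}$ and $\{Ax_k\}$ are weakly null, and for each $n$ they eventually lie in $K_n$ and $L_n$, respectively. Hence $\varphi(x_k)\to0$ and $\psi(Ax_k)\to0$, so $A\notin\W$ by \eqref{eq:bad2}. Every operator outside $\mathcal V$ is either compact or a positive multiple of an element of some $\mathcal A_m$. By Theorem \ref{Thm:nec}, it lies outside $\W$.

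\emph{Step 3: separating operators.} Fix $B\in\mathcal V$ and $m\in\N$. We claim that there is $\kappa_m>0$ such that each $A\in\mathcal A_m$ admits an operator $W_A=c_AB-c_A'A$ with
\begin{equation}\label{eq:W}
[W_A,B]_A=1,\qquad[W_A,A]_A\le0,\qquad|c_A|\,\|B\|+|c_A'|\le\kappa_m.
\end{equation}
By Theorem \ref{Thm:sel}(i) with $\tau=1$ and $T=0$, the numbers $|A|_A$ are bounded away from zero on $\mathcal A_m\setminus\{0\}$. Put $s_0=0$, and $s_A=\max\{0,[B,A]_A\}/|A|_A^2$ for $A\ne0$. The numbers $s_A$ are bounded on $\mathcal A_m$, and
\[
[B-s_AA,A]_A\le0,\qquad[B-s_AA,B]_A=|B-s_AA|_A^2.
\]
Thus $W_A=(B-s_AA)/|B-s_AA|_A^2$ will satisfy \eqref{eq:W}, provided that $|B-s_AA|_A$ is bounded away from zero on $\mathcal A_m$.

If it is not, there are $A_i\in\mathcal A_m$ and $s\ge0$ with $|B-sA_i|_{A_i}\to0$. If $s=0$, Theorem \ref{Thm:sel}(i) gives $\pi(B)=0$, whereas $\pi(B)\in\Gamma$. If $s>0$, it gives $\pi(A_i)\to\pi(B)/s\in\Gamma$, whereas all $\pi(A_i)$ lie in the closed set $F_m$, which misses $\Gamma$. This proves the claim.

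\emph{Step 4: an estimate on $K_n\times L_n$.} We show that
\begin{equation}\label{eq:key}
\|x\|\le\kappa_m\|Bx-y\|+\delta_m+\beta_m(\nu_n)\qquad\forall n\in\N,\ x\in K_n,\ y\in L_n,
\end{equation}
where $\beta_m(\nu)\to0$ as $\nu\to\infty$. Like $\kappa_m$, the function $\beta_m$ depends on $B$, but not on the two sequences chosen in Step 1.

By continuity, we may assume that $x$ and $y$ are finite sums
\[
x=\sum_i\lambda_iu_i,\qquad y=\sum_i\mu_iA_iu_i,\qquad u_i=u_{A_i,k_i},\quad k_i\ge\nu_n,
\]
where $\lambda_i,\mu_i\ge0$, $\sum_i\lambda_i\le1$ and $\sum_i\mu_i\le1$. Let $\Lambda=\{i:A_i\in\mathcal A_m\}$. The vectors $u_i$ with $i\notin\Lambda$ enter $K_n$ only with factors at most $\delta_m$, so $\sum_{i\notin\Lambda}\lambda_i\le\delta_m$. Put
\[
w_i=W_{A_i}u_i\quad(i\in\Lambda),\qquad x_0=\sum_{i\in\Lambda}\lambda_iu_i,\qquad w=\sum_{i\in\Lambda}\lambda_iw_i.
\]
In this step, $o(1)$ denotes a quantity whose absolute value has a bound which depends only on $B$, $m$ and $\nu_n$, and which tends to zero as $\nu_n\to\infty$. Let $t_{ij}=t(A_i,k_i;A_j,k_j)\ge0$. The coefficients $c_A,c_A'$ are bounded on $\mathcal A_m$. So Theorem \ref{Thm:sel}(ii), bilinearity and \eqref{eq:W} give, for $i\in\Lambda$ and all $j$,
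\[
\langle u_i,u_j\rangle=t_{ij}+o(1),\qquad\langle w_i,Bu_j\rangle=t_{ij}+o(1),\qquad\langle w_i,A_ju_j\rangle\le o(1).
\]
For $i,j\in\Lambda$ they also give
\[
\langle w_i,w_j\rangle=t_{ij}\,[W_{A_i},\,c_{A_j}B-c'_{A_j}A_i]_{A_i}+o(1)\le\kappa_m^2t_{ij}+o(1).
\]
Summing with the nonnegative weights $\lambda_i\lambda_j$ and $\lambda_i\mu_j$, we obtain
\[
\|x_0\|^2\le\langle w,Bx\rangle+o(1),\qquad\langle w,y\rangle\le o(1),\qquad\|w\|^2\le\kappa_m^2\|x_0\|^2+o(1).
\]
Since $\|Bx-y\|\le\|B\|+1$, it follows that
\[
\|x_0\|^2\le\langle w,Bx-y\rangle+o(1)\le\kappa_m\|x_0\|\,\|Bx-y\|+o(1).
\]
Hence $\|x_0\|\le\kappa_m\|Bx-y\|+o(1)$. As $\|x-x_0\|\le\delta_m$, this proves \eqref{eq:key}.

\emph{Step 5: $\mathcal V\subset\W$.} Let $0<\epsilon\le1$ and $(x,y)\in S_B(\epsilon)$. For every $n$, the points $x$ and $y$ lie within $2^{n/2}\sqrt\epsilon$ of $K_n$ and $L_n$, respectively. Applying \eqref{eq:key} to their nearest points in these sets, we get, for all $m$ and $n$,
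\begin{equation}\label{eq:final}
\|x\|\le2^{n/2}\big(1+\kappa_m(\|B\|+2)\big)\sqrt\epsilon+\delta_m+\beta_m(\nu_n),\qquad\|y\|\le\|B\|\,\|x\|+\epsilon.
\end{equation}
Let first $\epsilon\to0$, then $n\to\infty$, and finally $m\to\infty$. We conclude that $\diam S_B(\epsilon)\to0$, that is, $B\in\W$.
\end{proof}

\begin{remark}
The same sets occur for split variational inequalities with monotone Lipschitz mappings. Indeed, $\varphi(x)\le\langle\nabla\varphi(x),x\rangle$ and $\|\nabla\varphi(x)\|^2\le8\varphi(x)$, and likewise for $\psi$. So the bifunctions $\langle\nabla\varphi(x),z-x\rangle$ and $\langle\nabla\psi(y),w-y\rangle$, with $C=Q=\mathbb B$, have the same generalized approximating sequences as the pair $(\varphi,\psi)$.
\end{remark}

Here are two consequences of Theorem \ref{Thm:main}, followed by an example which shows that its separability assumption cannot be dropped.

\begin{example}
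Let $B$ be any noncompact operator. The open ray through $\pi(B)$ is a separable $G_\delta$ cone which omits $0$. Hence there is a smooth pair with
\[
\W=\{\lambda B+K:\ \lambda>0,\ K\text{ compact}\}.
\]
By Theorem \ref{Thm:nec}, no admissible data which are well-posed for $B$ have fewer well-posed couplings. For $B=I$ this is the scalar-plus-compact example announced in the Introduction.
\end{example}

\begin{example}
Let $P$ be the projection onto the even coordinates, and let $G\subset\R$ be a $G_\delta$ set. The mapping $(\lambda,t)\mapsto\lambda\pi(I+tP)$ is a homeomorphism of $(0,\infty)\times\R$ onto an open half-plane in a two-dimensional subspace of $\mathfrak C$. So the image of $(0,\infty)\times G$ is a separable $G_\delta$ cone which omits $0$, and there is a smooth pair for which
\[
I+tP\in\W\quad\Longleftrightarrow\quad t\in G.
\]
By Theorem \ref{Thm:nec}, only $G_\delta$ sets occur in this way. For instance, the problem can be well-posed exactly for the irrational values of $t$, but not exactly for the rational ones.
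\end{example}

\begin{example}
The open cone $\mathfrak C\setminus\{0\}$ is not of the form $\pi(\W)$ for any admissible data. Indeed, if $0\notin\W$, then \eqref{eq:bad} holds for $A=0$ with a weakly null sequence $\{x_n\}$. By a gliding hump argument, there is a projection $P$ onto an infinite set of coordinates such that $Px_n\to0$ along a subsequence. The noncompact operator $P$ then lies outside $\W$.
\end{example}

\section{Rates of well-posedness and the role of distortion}\label{Sec:6}

A well-posed pair of quadratic forms has $\diam S_B(\epsilon)=O(\sqrt\epsilon)$. In this section we show that the smooth pairs of Theorem \ref{Thm:main} never attain this rate, but can come arbitrarily close to it.

\begin{theorem}\label{Thm:rate}
\begin{itemize}
\item[(a)] For every smooth pair and every operator $B$ which is not an interior point of $\W$,
\[
\lim_{\epsilon\to0}\frac{\diam S_B(\epsilon)}{\sqrt\epsilon}=\infty.
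\]
In particular, this holds for every $B$ if $\W$ is separable.
\item[(b)] Let $\mathcal V$ be a separable set satisfying condition (c) of Theorem \ref{Thm:main}, let $B\in\mathcal V$, and let $\rho:(0,1]\to(0,\infty)$ satisfy $\rho(\epsilon)/\sqrt\epsilon\to\infty$ as $\epsilon\to0$. Then there is a smooth pair of strictly convex functions with $\W=\mathcal V$ and $\diam S_B(\epsilon)\le\rho(\epsilon)$ for all sufficiently small $\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) There is $L>0$ with $\psi(y)\le L\|y\|^2$ for all $y$. Given $M>0$, choose $A\notin\W$ with $LM^2\|B-A\|^2\le1$. For every sufficiently small $\epsilon$, there is a sequence satisfying \eqref{eq:bad2} with $\|x_n\|=M\sqrt\epsilon$, and both $x_n$ and $Bx_n$ lie in $\mathbb B$. By convexity, $\varphi(x_n/2)\to0$ and
\[
\psi(Bx_n/2)\le\tfrac12\psi(Ax_n)+\tfrac12\psi((B-A)x_n)\le\tfrac12\psi(Ax_n)+\tfrac12\epsilon.
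\]
Thus $(x_n/2,Bx_n/2)\in S_B(\epsilon)$ for large $n$, and $\diam S_B(\epsilon)\ge M\sqrt\epsilon/2$. The last assertion holds because separable subsets of $\mathcal L(H)$ have empty interior.

(b) Use the construction in the proof of Theorem \ref{Thm:main}. By \eqref{eq:final} with $n=m$,
\[
\diam S_B(\epsilon)\le c_m\sqrt\epsilon+c\big(\delta_m+\beta_m(\nu_m)\big)\qquad(0<\epsilon\le1,\ m\in\N),
\]
where $c$, $c_m$ and $\beta_m$ do not depend on the sequences $\{\delta_m\}$ and $\{\nu_m\}$. Choose $1\ge\epsilon_1>\epsilon_2>\cdots$ tending to zero with $\rho(\epsilon)\ge(c_m+1)\sqrt\epsilon$ on $(0,\epsilon_m]$. Then choose the two sequences so that $c(\delta_m+\beta_m(\nu_m))\le\sqrt{\epsilon_{m+1}}$ for all $m$. For $\epsilon_{m+1}<\epsilon\le\epsilon_m$ we get $\diam S_B(\epsilon)\le(c_m+1)\sqrt\epsilon\le\rho(\epsilon)$.
\end{proof}

Finally, we explain why a result as deep as Theorem \ref{Thm:OS} is needed. A function on the unit sphere of $H$ is \emph{oscillation stable} if, for each $\epsilon>0$, every infinite-dimensional closed subspace contains another on whose unit sphere the function varies by at most $\epsilon$. Whether all Lipschitz functions have this property is a form of the distortion problem, which was answered negatively in \cite{OS}.

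\begin{theorem}\label{Thm:dist}
Let $(\varphi,\psi)$ be a smooth pair for which $\W$ is nonempty and separable. Then, for some $m\in\N$, the Lipschitz function $z\mapsto\psi(z/m)$ on the unit sphere is not oscillation stable.
\end{theorem}

\begin{proof}
Suppose that all these functions are oscillation stable. Choose infinite-dimensional closed subspaces $H_1\supset H_2\supset\cdots$ such that the first $n$ functions vary by at most $1/n$ on the unit sphere of $H_n$. Let $V$ be a linear isometry with $Ve_n\in H_n$ for all $n$. If $\{v_k\}$ is a weakly null sequence of unit vectors, then $d(Vv_k,H_n)\to0$ for each $n$. Hence $\psi(Vv_k/m)$ tends to a limit $c_m\ge0$ which does not depend on $\{v_k\}$. Let $U$ be any diagonal operator with diagonal entries $\pm1$.

If $c_m>0$ for all $m$, then no sequence with $\|x_k\|=1/m$ satisfies \eqref{eq:bad2} for $VU$. So $VU\in\W$.

Otherwise $c_m=0$ for all large $m$, by convexity. Fix $B\in\W$. If $B+VU\notin\W$, then \eqref{eq:bad2} holds for $B+VU$ with $\|x_k\|=1/m$ and $c_m=0$. Then $\psi(-VUx_k)\to0$, and convexity gives $\psi(Bx_k/2)\to0$ and $\varphi(x_k/2)\to0$. This contradicts $B\in\W$. So $B+VU\in\W$.

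In both cases $\W$ contains uncountably many operators at mutual distance $2$, which contradicts its separability.
\end{proof}

\section{Conclusion}\label{Sec:7}

The finite-dimensional theorems of \cite{DGR,DVX} make well-posedness of a uniquely solvable split problem independent of its coupling operator. For admissible data in $\ell_2$, what remains is invariance under positive multiples and compact perturbations. Well-posedness for one noncompact coupling implies it for no other operators than these, even for strictly convex minimization problems with Lipschitz gradients and a rate arbitrarily close to $\sqrt\epsilon$. Every separable set allowed by the necessary conditions of Theorem \ref{Thm:nec} occurs.

Example 3 shows that nonseparable sets of well-posed couplings obey further restrictions. We do not know how to characterize them.

\end{document}
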